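# Prediction with coded expert advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction with expert advice is studied when the losses of $m$ experts reach the decision maker through a causal encoder and a single use per round of a noisy channel. For every memoryless channel of capacity $C$ with at most $m$ inputs or at most $m$ outputs, the minmax regret over $n$ rounds is shown to be $\Theta(\min\{n,\sqrt{n\log m}+\log^2 m/C\})$, with absolute constants. Noise therefore adds a horizon-independent term to the regret, whereas without coding it multiplies the regret. This determines the trade-off between rate and regret down to one bit per round. The proof shows that a slowly varying strategy can be reproduced in mean, with no delay, over any memoryless channel of positive capacity.

## 1 Introduction

In prediction with expert advice [Cesa-Bianchi and Lugosi, 2006], a decision maker chooses in each round $t\in[n]$ a distribution $q_t\in\Delta^{m-1}$ over $m\ge2$ experts and then observes a loss vector $\ell_t\in[0,1]^m$. Write $L_t=\ell_1+\dots+\ell_t$. The regret and its minmax value are

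$$\mathrm{Reg}(q,\ell^n):=\sum_{t=1}^n\langle q_t(\ell^{t-1}),\ell_t\rangle-\min_{j\in[m]}L_{nj},\qquad V_{n,m}:=\inf_q\sup_{\ell^n}\mathrm{Reg}(q,\ell^n). \tag{1}$$

Exponential weights gives $V_{n,m}\le\sqrt{(n/2)\log m}$, and the constant is asymptotically optimal [Cesa-Bianchi et al., 1997]. Logarithms are natural unless marked otherwise.

Bhatt and Kostina [2024] studied this game when each of the $m$ losses passes through a noisy channel. They found that noise multiplies the regret, for example by $1/|1-2\theta|$ for a binary symmetric channel with crossover probability $\theta$. They also showed that an encoder with one noiseless bit per expert preserves the order of the regret. They asked for the trade-off between rate and regret at lower rates, for the figure of merit that governs a general channel, and for a treatment of channels with memory.

We study these questions for systems with an encoder. Let $W$ be a known memoryless channel between standard Borel alphabets $\mathcal X$ and $\mathcal C$. In round $t$:

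- The *decision maker* plays $p_t(c^{t-1})\in\Delta^{m-1}$.
- The *encoder* observes $\ell_t$ and chooses one symbol $x_t\in\mathcal X$ as a function of $\ell^t$ and its private randomness.
- The *channel* delivers $c_t\sim W(\cdot|x_t)$ to the decision maker.

The encoder does not see the channel outputs, and the two parties share no randomness. We use the criterion of [Bhatt and Kostina, 2024], the expected regret on the worst individual sequence:

$$\mathrm{Reg}(W):=\inf_{\text{encoder},\,p}\ \sup_{\ell^n}\Big\{\sum_{t=1}^n\langle \mathsf E[p_t],\ell_t\rangle-\min_{j\in[m]}L_{nj}\Big\}. \tag{2}$$

Quantization at $R$ bits per round is the case of a noiseless channel with $2^R$ symbols.

The difficulty is delay. Naming a single expert takes about $\log m/C$ rounds, and a feedback delay of $N$ rounds multiplies the regret by about $\sqrt N$ [Weinberger and Ordentlich, 2002]. A system that waits for its codewords to be decoded therefore still pays a multiplicative penalty.

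### 1.1 Main results

Let $C=\sup I(X;Y)$ be the capacity of $W$, and let $C_m$ be the same supremum over inputs $X$ taking at most $m$ values. Then $C_m\le\log m$ and $C_m\uparrow C$ as $m\to\infty$. Moreover, $C_m=C$ if $\min\{|\mathcal X|,|\mathcal C|\}\le m$ [Gallager, 1968, Section 4.5].

Theorems 1 and 3 give absolute constants $c,K>0$ such that, for all $W$, $n$ and $m$,

$$c\min\Big\{n,\ \sqrt{n\log m}+\frac{\log^2m}{C}\Big\}\ \le\ \mathrm{Reg}(W)\ \le\ \sqrt{\frac{n\log m}{2}}+K\frac{\log^2m}{C_m}. \tag{3}$$

Since also $\mathrm{Reg}(W)\le n$, whenever $C_m=\Omega(\min\{C,\log m\})$ we obtain

$$\mathrm{Reg}(W)=\Theta(\Psi(C)),\qquad \Psi(C):=\min\Big\{n,\ \sqrt{n\log m}+\frac{\log^2m}{C}\Big\}. \tag{4}$$

The constants in (4) are absolute for every channel with at most $m$ inputs or outputs. They are also absolute for any fixed channel of finite capacity once $m$ is large. The canonical cases are as follows.

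- **Quantization.** For every integer $R\ge1$, the regret is $\Theta(\Psi(R))$. One bit per round, in total, preserves the order of the noiseless regret as soon as $n\ge\log^3m$.
- **Binary symmetric channel.** The regret is $\Theta(\Psi((1-2\theta)^2))$. The uncoded regret for large $n$ is of order $\sqrt{n\log m}/|1-2\theta|$, even though the uncoded system uses the channel $m$ times per round.
- **Binary erasure channel.** With erasure probability $\mathsf e$, the regret is $\Theta(\Psi(1-\mathsf e))$.
- **Additive noise.** With inputs in $[0,1]$ and $\sigma\ge1$, the regret is $\Theta(\Psi(\sigma^{-2}))$ for $\mathcal N(0,\sigma^2)$ noise and $\Theta(\Psi(\sigma^{-1}))$ for $\mathrm{Unif}[-\sigma,\sigma]$ noise.

The leading coefficient in the upper bound of (3) is exactly that of exponential weights. We also compare with the exact value of the noiseless game: for every $m$ and every channel of positive capacity,

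$$0\le \mathrm{Reg}(W)-V_{n,m}=O(1)\qquad\text{as }n\to\infty. \tag{5}$$

Finally, for channels driven by a geometrically mixing state, such as the Gilbert–Elliott channel, the regret is at most $\sqrt{(n/2)\log m}+O(\log^4(mn))$ (Corollary 1).

### 1.2 Related work

Prediction of individual sequences from uncoded noisy observations was studied in [Weissman and Merhav, 2001, Resler and Mansour, 2019, Bhatt and Kostina, 2024, 2025]. Coded feedback has been considered for stochastic bandits [Hanna et al., 2022, Mayekar et al., 2023], where there is a fixed parameter to learn.

Shamir [2014, Theorem 4] proved a lower bound of $\Omega(\min\{n,\sqrt{mn/R}\})$ for $m>3$ when each $R$-bit message depends only on the current loss vector and the earlier messages. Compared with (4), this shows that an encoder which remembers past losses improves the dependence on $m$ exponentially.

Algorithms that rarely switch experts [Kalai and Vempala, 2005, Altschuler and Talwar, 2018] need few messages on average, but each switch must take effect immediately. Kanade et al. [2012] save communication by using randomly placed periods of frequent updates to compensate for block updates. Asi et al. [2026] obtain regret $\widetilde O(\sqrt n)$ while following only polylogarithmically many experts. They deduce that differential privacy has an additive cost, up to polylogarithmic factors that also multiply $\sqrt n$. These works impose no per-round channel.

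Several of our tools are known. Choosing between two samples so that the result has a prescribed law is the basic step of multi-draft speculative sampling [Sun et al., 2023, Khisti et al., 2024]. Tracking a trajectory over a noisy channel uses tree codes [Schulman, 1996, Sahai and Mitter, 2006, Ostrovsky et al., 2009], here in Toeplitz form [Sukhavasi and Hassibi, 2016]. The converse combines the standard repeated-halving ensemble, which also appears in [Asi et al., 2026], with tensorization of strong data processing inequalities [Raginsky, 2016].

### 1.3 Organization

Section 2 states the achievability results, applies them to particular channels and then proves them. Section 3 does the same for the converse. Section 4 discusses the remaining questions. The appendices contain the auxiliary proofs.

## 2 Achievability

**Theorem 1** *There is an absolute constant $K$ such that, for every memoryless channel $W$ with $C>0$ and all $n\ge1$, $m\ge2$,*

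$$\mathrm{Reg}(W)\le\sqrt{\frac{n\log m}{2}}+K\frac{\log^2m}{C_m}\qquad\text{and}\qquad \mathrm{Reg}(W)\le V_{n,m}+K\frac{m^2\log m}{C_m}.$$

The scheme starts from the following identity. Let $e_j$ be the $j$-th unit vector, and let $S,S'$ be independent samples from an outdated distribution $\mu$. If the current distribution $q$ satisfies $\mu/2\le q\le3\mu/2$, then

$$\frac{e_S+e_{S'}}2+\frac12\Big(\frac{q_S}{\mu_S}-\frac{q_{S'}}{\mu_{S'}}\Big)(e_S-e_{S'})$$

is a probability vector with mean exactly $q$. The names of the experts may therefore arrive late. Only one bounded scalar has to be current, and only in expectation.

Two obstacles remain. Decoding errors put weight on bad experts, which would cost regret linear in $n$. Also, the encoder does not know which two names were received. We overcome both by predistorting what is sent. This requires a code with few undetected errors and a target strategy that varies slowly.

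**Definition 1** *Let $A=200m^3$, $\varepsilon=A^{-2}$ and $\eta=2^{-12}$. A block code with $M=\max\{m+1,64\}$ messages, whose decoder may declare an erasure, is* good *if the following holds. Whichever message is sent, it is decoded correctly with probability at least $1-\eta$, and each other message is decoded with probability at most $\varepsilon$.*

**Lemma 1** *If $C>0$, then $W$ has a good code of length $N=O(\log m/C_m)$.*

**Definition 2** *A noiseless strategy $q$ is* $\tau$-smooth *if there are functions $h_t:\mathbb R^m\to(0,\infty)^m$ such that, for all loss sequences and all $t,j,L,L'$,*

$$|\log q_{t+1,j}-\log q_{tj}|\le\frac1\tau, \tag{6}$$

$$\frac{h_{tj}(L_{t-1})}{m^2}\le q_{tj}\le h_{tj}(L_{t-1}),\qquad |\log h_{tj}(L)-\log h_{tj}(L')|\le\frac{\|L-L'\|_\infty}{m\tau}. \tag{7}$$

Condition (7) says that a coarse estimate of the cumulative losses determines each weight up to a factor polynomial in $m$. Smoothness has only an additive cost.

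**Proposition 1** *For every $\tau\ge1$ there is a $\tau$-smooth strategy with worst-case regret at most $\sqrt{(n/2)\log m}+3\tau\log m$. There is also one with worst-case regret at most $V_{n,m}+3m^2\tau$.*

Lemma 1 and Proposition 1 are proved in Appendices A and B. The main step is that every smooth strategy can be reproduced across the channel.

**Theorem 2** *Suppose $W$ has a good code of length $N$. Put $B=6000N$ and $\tau=2^{15}B$. For every $\tau$-smooth strategy $q$ there are an encoder and a decision maker such that, for every loss sequence,*

$$\sum_{t=1}^n \mathrm{TV}(\mathsf E[p_t],q_t)\le 9B.$$

*If the two parties share one uniformly random element of $\{0,1,2\}$, they can achieve $\mathsf E[p_t]=q_t$ for all $t>B$.*

Since $\langle \mathsf E[p_t]-q_t,\ell_t\rangle\le \mathrm{TV}(\mathsf E[p_t],q_t)$, Proposition 1 and Theorem 2 give

$$\mathrm{Reg}(W)\le\sqrt{(n/2)\log m}+O(N\log m),\qquad \mathrm{Reg}(W)\le V_{n,m}+O(m^2N). \tag{8}$$

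Theorem 1 now follows from Lemma 1.

### 2.1 Application of Theorem 1 to canonical channel models

#### 2.1.1 Quantization

Here $C_m=\min\{R\log2,\log m\}$, so the additive term is $O(\log m+\log^2m/R)$. The summand $\log m$ does not affect the order: it is at most $\sqrt{n\log m}$ if $n\ge\log m$, and otherwise $\Psi=n$.

#### 2.1.2 Binary symmetric and binary erasure channels

Both channels have two inputs, so $C_m=C$. The capacities are $\Theta((1-2\theta)^2)$ and $(1-\mathsf e)\log 2$, respectively.

#### 2.1.3 Additive noise channels

Let $\sigma\ge1$ and use the inputs $0$ and $1$ with equal probability. For Gaussian noise, the two output laws are at total variation distance at least $1/(3\sigma)$, so Pinsker's inequality gives $C_m\ge1/(18\sigma^2)$. For uniform noise, these inputs yield an erasure channel, and $C_m\ge(\log2)/(2\sigma)$.

#### 2.1.4 Parallel channels

If $W$ may be used $k$ times per round, a good code occupies $\lceil N/k\rceil$ rounds. By (8), the additive term is $O(\log m+\log^2m/(kC_m))$. The case $k=m$ is the physical channel of the uncoded model.

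#### 2.1.5 Channels with memory

Let $c_t\sim W(\cdot|x_t,s_t)$, where the state process $(s_t)$ is stationary, independent of the inputs and observed by neither party. Let $\overline W$ be the memoryless channel obtained by averaging over one state. Let $\beta(d)$ be the total variation distance between the joint law of $((s_t)_{t\le0},s_d)$ and the product of its two marginals.

**Corollary 1** *There is an absolute constant $K$ such that, for every $d\in[n]$, the minmax regret over this channel is at most*

$$\sqrt{\frac{n\log m}{2}}+\frac{Kd\log^3(mn)}{C_m(\overline W)}+n^2\beta(d).$$

The proof is in Appendix D. Suppose $\overline W$ has positive capacity and $\beta$ decays geometrically, as it does for an irreducible aperiodic finite Markov chain. Then $d=O(\log n)$ makes the last two terms $O(\log^4(mn))$, with a constant depending on the channel.

### 2.2 Proof of Theorem 2

Fix the loss sequence. We allow the decision maker to randomize, since averaging $p_t$ over that randomness leaves $\mathsf E[p_t]$ unchanged.

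Block $b\ge0$ consists of rounds $bB+1,\dots,(b+1)B$. The scheme simply stops at round $n$. Put $\mu_b=q_{bB+1}$, which the encoder knows when block $b$ begins, and put $\mu_{-1}=\mu_0$. We construct three components and then combine them.

#### 2.2.1 Tracking the cumulative losses

**Lemma 2** *The encoder can send one codeword in each block $b$, determined by $\ell^{bB}$, so that at the end of the block the decision maker has an estimate $\widehat L_b$ with*

$$\|\widehat L_b-L_{bB}\|_\infty\le(2+D_b)\,mB.$$

*Here $D_b$ is a nonnegative integer determined by the transmission of these codewords, and $\mathbb P(D_b=d)\le4^{-d}$ for all $d$.*

The proof uses a tree code and is given in Appendix C.

Fix $b$, and write

$$h=h_{bB+1}(L_{bB}),\qquad \widehat h=h_{bB+1}(\widehat L_b),\qquad T=\exp\big((2+D_b)B/\tau\big).$$

By (7), Lemma 2 and $B/\tau=2^{-15}$,

$$h/m^2\le\mu_b\le h,\qquad h/T\le\widehat h\le Th,\qquad \mathsf E[T^3]\le2. \tag{9}$$

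#### 2.2.2 Delivering an exact sample

In block $b$ the encoder draws a message $J\in\{0,1,\dots,m\}$ with fresh randomness and sends it as a second codeword. At the end of the block, the decision maker forms a variable $O$ as follows.

- If the decoder's output is not in $[m]$, then $O=0$.
- If the output is $k\in[m]$, then $O=k$ with probability $\min\{1,A\widehat h_k\}$. Otherwise $k$ is discarded, and $O$ is drawn from $\widehat h/\|\widehat h\|_1$.

Put $v=\mu_b-\frac34\mu_{b-1}$. By (6),

$$\mu_b/8\le v\le\mu_b/3,\qquad \textstyle\sum_jv_j=1/4. \tag{10}$$

**Lemma 3** *There is a law for $J$, determined by $\ell^{bB}$, under which, for every $j\in[m]$,*

$$\mathbb P(O=j)=v_j,\qquad \mathbb P(J=j\mid O=j)\ge3/4.$$

**Proof.** Let $Q_j=\mathbb P(O=j\mid J=j)$. By (9) and Jensen's inequality, $\mathsf E[1/T]\ge2^{-1/3}$. Hence

$$Q_j\ge(1-\eta)\,\mathsf E[1/T]\min\{1,Ah_j\}\ge\tfrac12\min\{1,Ah_j\}.$$

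Using (10) and $\mu_b\le h$, we get

$$\bar u_j:=v_j/Q_j\le\tfrac23\max\{\mu_{bj},1/A\}. \tag{11}$$

Thus $\sum_j\bar u_j\le\frac23(1+m/A)\le1$. Every $u$ in the box $\prod_j[0,\bar u_j]$ therefore defines a law for $J$, with the remaining mass on $0$.

Let $\lambda_j(u)=\mathbb P(O=j,\ J\ne j)$. To bound it, condition on the outputs of the tracking codewords, which are independent of $J$ and of its decoding. The event can occur in two ways.

First, $j$ may be decoded in error and kept. This has conditional probability at most $\varepsilon ATh_j$.

Second, some $k$ may be decoded, discarded and replaced by $j$. Discarding $k$ requires $A\widehat h_k<1$. In that case $h_k<T/A$, so $u_k\le T/A$ by (11), and $k$ is decoded with probability at most $T/A+\varepsilon$. Since $\|h\|_1\ge1$, the replacement equals $j$ with probability at most $T^2h_j$.

Summing over $k$ and averaging,

$$\lambda_j(u)\le h_j\,\mathsf E\big[\varepsilon AT+m(T/A+\varepsilon)T^2\big]\overset{(a)}{\le}\frac{6mh_j}{A}\overset{(b)}{\le}\frac{48m^3}{A}v_j\le\frac{v_j}4,$$

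where (a) uses $T\ge1$ and $\mathsf E[T^3]\le2$, and (b) uses (9) and (10).

The affine map $u\mapsto\big((v_j-\lambda_j(u))/Q_j\big)_{j\in[m]}$ thus sends the box into itself, and it has a fixed point by Brouwer's theorem. At that point $\mathbb P(O=j)=u_jQ_j+\lambda_j(u)=v_j$ and $u_jQ_j\ge3v_j/4$. The map depends on the losses only through $\ell^{bB}$. ■

Write $O_b$ for the variable formed in block $b$. The decision maker draws $S_{-1}\sim q_1$. It then sets $S_b=O_b$ if $O_b\neq0$, and $S_b=S_{b-1}$ otherwise.

The event $\{O_b=0\}$ has probability $3/4$. It depends only on the current message $J$ and the noise on its codeword, so it is independent of $S_{b-1}$. By induction,

$$\mathsf E[e_{S_b}]=v+\tfrac34\mu_{b-1}=\mu_b. \tag{12}$$

#### 2.2.3 Steering a bounded scalar

The output laws of two codewords of the good code are at total variation distance at least $1-2\eta$. Their squared Hellinger distance, normalized as $\int(\sqrt{dP}-\sqrt{dP'})^2$, is therefore at least $1/2$. This quantity is subadditive over products. So there are inputs $x_+,x_-$ whose output densities $w_+,w_-$ are at squared Hellinger distance at least $1/(2N)$. Define

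$$\bar w=\frac{w_++w_-}2,\qquad g=\frac{w_+-w_-}{w_++w_-},\qquad \kappa=\int g^2\bar w\ \ge\ \frac12\int(\sqrt{w_+}-\sqrt{w_-})^2\ \ge\ \frac1{4N}.$$

*Sending bias* $z\in[-1,1]$ means sending $x_\pm$ with probabilities $(1\pm z)/2$, using fresh randomness. The output $Y$ then has density $(1+zg)\bar w$, so

$$|g|\le1,\qquad \mathsf E[g(Y)]=z\kappa,\qquad \mathsf E[g(Y)^2]\le2\kappa. \tag{13}$$

From successive outputs $Y_1,Y_2,\dots$, the receiver computes $Z_0=0$ and

$$Z_s=Z_{s-1}+\mathbb 1\{|Z_{s-1}|\le1/4\}\,\frac{g(Y_s)}{16B\kappa}.$$

Since $B\kappa\ge1$, we always have $|Z_s|\le1/2$.

**Lemma 4** *Let $\delta_1,\dots,\delta_B$ be deterministic, with $|\delta_s|\le1/(64B)$. There are biases $z_s\in[-1/2,1/2]$, each a function of $\delta_1,\dots,\delta_s$, such that $\mathsf E[Z_s]=\delta_1+\dots+\delta_s$ for all $s\le B$.*

**Proof.** Take

$$z_s=\frac{16B\,\delta_s}{\mathbb P(|Z_{s-1}|\le1/4)}.$$

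By (13), this gives $\mathsf E[Z_s-Z_{s-1}]=\delta_s$. It remains to check that $|z_s|\le1/2$.

Suppose this holds for the earlier biases. Then $Z_{s-1}$ is the sum of a predictable part, bounded in absolute value by $1/32$, and a martingale of variance at most $2B\kappa/(16B\kappa)^2\le1/128$. Chebyshev's inequality gives

$$\mathbb P(|Z_{s-1}|>1/4)\le\frac{1/128}{(7/32)^2}<\frac12,$$

and hence $|z_s|\le1/2$. ■

#### 2.2.4 The scheme with a shared phase

Suppose first that both parties know a uniformly random $\phi\in\{0,1,2\}$. Rounds congruent to $\phi$ modulo 3 are *data rounds*. Each block has $2000N$ of them.

The first $4N$ data rounds of a block carry four codewords. These run two independent copies of Sections 2.2.1 and 2.2.2, each with its own tracking estimate. The remaining data rounds carry $x_+$.

Fix $b$, and let $(J,O,S)$ and $(J',O',S')$ be the variables of the two copies in block $b$. The pair $(S,S')$ is played during block $b+1$. Its *steering rounds* are the rounds of blocks $b$ and $b+1$ that are congruent to $\phi+1$ if $b$ is even, and to $\phi+2$ if $b$ is odd. Different pairs have disjoint steering rounds. The unassigned rounds of block $0$ carry bias $0$.

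The encoder knows $J$ but not $O$, so it inverts the backward channel. Let $G$ be the $m\times m$ matrix with entries $G_{ji}=\mathbb P(J=i\mid O=j)$. By Lemma 3, every row of $\mathrm{Id}-G$ has absolute sum at most $1/2$. Thus $G$ is invertible, and $\|G^{-1}\|_{\infty\to\infty}\le2$.

For $bB+1\le t\le(b+2)B+1$, define

$$r_{tj}=\frac{q_{tj}-\mu_{bj}}{v_j},\qquad f_t=G^{-1}r_t,\qquad f_t(0)=0,\qquad \zeta_t=2\big(f_t(J)-f_t(J')\big).$$

By construction, $\mathsf E[f_t(J)\mathbb 1\{O=j\}]=q_{tj}-\mu_{bj}$ for $j\in[m]$. With the convention $e_0=0$, it follows that

$$\mathsf E[f_t(J)e_O]=q_t-\mu_b,\qquad \mathsf E[f_t(J)\mathbb 1\{O\ne0\}]=0. \tag{14}$$

We have $\zeta_{bB+1}=0$. By (6) and (10), $|q_{t+1,j}-q_{tj}|\le2\mu_{bj}/\tau\le16v_j/\tau$ throughout the two blocks. Consequently,

$$3\,|\zeta_{t+1}-\zeta_t|\le\frac{3\cdot128}{\tau}\le\frac1{64B}. \tag{15}$$

In round $t$ the encoder has seen $\ell_t$, so it knows $\zeta_{t+1}$. Conditionally on $(\phi,J,J')$, it applies Lemma 4 to the at most $B$ steering rounds of the pair, with increment $3(\zeta_{t+1}-\zeta_t)$ in steering round $t$.

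Let $Z^{(t)}$ be the receiver's statistic just before round $t$. In block $b+1$ the decision maker plays

$$p_t=\frac{e_S+e_{S'}}2+\mathbb 1\{O\ne0,\ O'\ne0\}\,Z^{(t)}\,(e_O-e_{O'}). \tag{16}$$

This is a probability vector, because $|Z^{(t)}|\le1/2$ and $(S,S')=(O,O')$ on the indicated event.

We now compute its mean. Given $(\phi,J,J')$, the statistic $Z^{(t)}$ is independent of $(O,O')$, since they use disjoint channel outputs. The law of $(J,J',O,O')$ does not depend on $\phi$. Each round of the two blocks is a steering round of this pair with probability $1/3$. Therefore

$$\mathsf E[Z^{(t)}\mid J,J',O,O']=\sum_{s=bB+1}^{t-1}\tfrac13\cdot3(\zeta_{s+1}-\zeta_s)=\zeta_t.$$

The two copies are independent and identically distributed. So the second term of (16) has mean

$$4\Big(\mathsf E[f_t(J)e_O]\,\mathbb P(O'\ne0)-\mathsf E[f_t(J)\mathbb 1\{O\ne0\}]\,\mathsf E[e_{O'}]\Big)=q_t-\mu_b,$$

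by (14) and $\mathbb P(O'\neq0)=1/4$. The first term has mean $\mu_b$ by (12). Hence $\mathsf E[p_t]=q_t$ for all $t>B$.

#### 2.2.5 Removing the shared phase

Now let the encoder draw $\phi$ privately. In each block, the decision maker sums $g(c_t)$ over the last $P=1996N$ rounds of each residue class modulo 3. It casts a vote for the class with the largest sum.

Condition on $\phi$ and on the messages $J,J'$ of all blocks. The channel outputs are then independent. By (13), the sum for class $\phi$ has mean $P\kappa$, the other two sums have mean at most $P\kappa/2$, and each sum has variance at most $2P\kappa$. A wrong vote requires some sum to deviate from its mean by at least $P\kappa/4$. By Chebyshev's inequality, this has probability at most $96/(P\kappa)<1/4$.

In block $b\ge1$, the decision maker estimates $\phi$ by the plurality of its $b$ earlier votes. It evaluates (16) from the stored outputs as if this estimate were correct. By Hoeffding's inequality, the estimate is wrong with probability at most $e^{-b/8}$. Playing arbitrarily in block $0$, we obtain

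$$\sum_{t=1}^n\mathrm{TV}(\mathsf E[p_t],q_t)\le B+B\sum_{b\ge1}e^{-b/8}\le9B.\qquad ■$$

## 3 Converse

Identifying one good expert takes about $\log m/C$ rounds. The converse gains a second logarithm by forcing the decision maker to do this about $\log m$ times.

**Theorem 3** *There is an absolute constant $c>0$ such that, for every memoryless channel $W$ and all $n\ge1$, $m\ge2$,*

$$\mathrm{Reg}(W)\ge c\min\Big\{n,\ \sqrt{n\log m}+\frac{\log^2m}{C}\Big\}.$$

*This remains true if the encoder sees all past channel outputs and the parties share unlimited randomness.*

The following strong data processing inequality prevents the decision maker from accumulating information in advance.

**Lemma 5** *Let $a\in\{0,1\}^m$ be random with independent coordinates, and let $F$ be any random variable. Obtain $a'$ from $a$ by setting each coordinate to zero with probability $1/2$, independently of everything else. Then $I(a';F)\le\frac12I(a;F)$.*

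**Proof.** Let $E$ be the set of coordinates that are not reset. Then $a'$ is a function of $(E,a_E)$, so

$$I(a';F)\le\mathsf E_E\sum_{j\in E}I(a_j;F\mid a_{E\cap[j-1]})\overset{(a)}{\le}\mathsf E_E\sum_{j\in E}I(a_j;F\mid a_{[j-1]})=\tfrac12I(a;F).$$

For (a), independence of the coordinates gives $I(a_j;F\mid a_U)=I(a_j;F,a_U)$ for $U\subseteq[j-1]$, and this is nondecreasing in $U$. ■

### 3.1 Application of Theorem 3 to canonical channel models

The $R$-bit channel has $C=R\log2$, and the capacities of the binary channels were given in Section 2.1.2. For additive noise with inputs in $[0,1]$, maximum entropy bounds give

$$C\le\tfrac12\log\Big(1+\frac1{4\sigma^2}\Big)\le\frac1{8\sigma^2}\quad\text{(Gaussian)},\qquad C\le\log\Big(1+\frac1{2\sigma}\Big)\le\frac1{2\sigma}\quad\text{(uniform)}.$$

Using any of these channels $k$ times per round multiplies its capacity by $k$. In each case, Theorem 3 matches Section 2.1 up to an absolute constant.

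The bounds also locate the horizon at which the channel stops mattering. Fix a channel with $0<C<\infty$ and let $m\to\infty$. If $n\gg\log^3m/C^2$, regret $(1+o(1))\sqrt{(n/2)\log m}$ is achievable. If $\log m\ll n\ll\log^3m/C^2$, even the order $\sqrt{n\log m}$ is impossible.

### 3.2 Proof of Theorem 3

It suffices to prove separate lower bounds of order $\min\{n,\sqrt{n\log m}\}$ and $\min\{n,\log^2m/C\}$. We use random loss sequences drawn before the game. Losses in any unused final rounds are zero.

**The first term.** The sequence $\mathsf E[p_t]$ is a noiseless strategy, so $\mathrm{Reg}(W)\ge V_{n,m}$. We recall the standard bound on $V_{n,m}$ [Ben-David et al., 2009].

Let $d=\min\{n,\lfloor\log_2m\rfloor\}$, and label the experts so that every string in $\{0,1\}^d$ is used. Form $d$ segments of length $r=\lfloor n/d\rfloor$. In each round of segment $i$, toss a fair coin and give each expert the modulo-2 sum of the coin and its $i$-th bit as its loss. Every strategy has expected loss $dr/2$. By Khintchine's inequality, the best expert has expected loss at most $dr/2-d\sqrt{r/8}$. Hence

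$$V_{n,m}\ge\tfrac14\sqrt{nd}\ge\tfrac16\min\{n,\sqrt{n\log m}\}. \tag{17}$$

For the second term we may assume $C<\infty$. Let $F_t$ consist of $c^t$ and the shared randomness, and let $J_t\sim p_t$. For any function $a$ of the loss sequence, memorylessness of the channel gives

$$I(a;F_t)-I(a;F_{t-1})=I(a;c_t\mid F_{t-1})\le I(x_t;c_t\mid F_{t-1})\le C. \tag{18}$$

**The second term for $m<2^{16}$.** Draw $J^*$ uniformly from $\{1,2\}$. For $r=\min\{n,\lceil1/(8C)\rceil\}$ rounds, give loss $0$ to $J^*$ and loss $1$ to every other expert. By (18), $I(J^*;F_{t-1})\le1/8$ for $t\le r$. Fano's inequality then gives $\mathbb P(J_t\ne J^*)\ge1/4$. The expected regret is at least $r/4$, which suffices because $\log m$ is bounded.

**The second term for $m\ge2^{16}$.** Put

$$k=\big\lfloor\tfrac12\log_2m\big\rfloor\ge8,\qquad \rho=\min\Big\{\frac nk,\ \frac{k\log2}{16C}\Big\}.$$

We need a lower bound of order $k\rho$. If $\rho<1$, then $k\rho\le\min\{n,\log m\}$, and (17) suffices. Otherwise let $r=\lfloor\rho\rfloor\ge\rho/2$, and consider the following ensemble.

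- Start with $a^{(0)}=(1,\dots,1)$. For $i=1,\dots,k$, obtain $a^{(i)}$ from $a^{(i-1)}$ by setting each coordinate to zero independently with probability $1/2$.
- Phase $i$ consists of rounds $(i-1)r+1,\dots,ir$. During it, $\ell_{tj}=1-a^{(i)}_j$.

The coordinates of $a^{(i)}$ are i.i.d. $\mathrm{Bern}(2^{-i})$. Let $I_i=I(a^{(i)};F_{ir})$, so that $I_0=0$.

The encoder is causal, so the coins that produce $a^{(i)}$ are independent of $(a^{(i-1)},F_{(i-1)r})$. Lemma 5 and (18) therefore give, by induction on $i$,

$$I(a^{(i)};F_t)\le\tfrac12I_{i-1}+Cr\le2Cr\le\frac{k\log2}{8}\qquad\text{for }(i-1)r\le t\le ir. \tag{19}$$

For $t$ in phase $i$, let $\pi_t=\mathbb P(a^{(i)}_{J_t}=1)$. If $J_t$ were independent of $a^{(i)}$, this probability would be $2^{-i}$. Data processing for relative entropy thus yields

$$\pi_t\,i\log2-\log2\le I(a^{(i)};J_t)\le I(a^{(i)};F_{t-1}).$$

For $i\ge k/2$, (19) now gives $\pi_t\le1/4+2/k\le1/2$. The expected loss of the decision maker is therefore at least $kr/4$.

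Some expert has total loss zero, except with probability $(1-2^{-k})^m\le e^{-\sqrt m}$. The expected regret is consequently at least

$$kr\big(\tfrac14-e^{-\sqrt m}\big)\ge\frac{k\rho}{10}.\qquad ■$$

## 4 Discussion

For the channels covered by (4), Shannon capacity determines the regret up to absolute constants. It enters only through the additive term $\log^2m/C$, and neither feedback nor shared randomness changes the order.

Several quantitative questions remain. The bounds in (3) need not match when $C_m\ll\min\{C,\log m\}$, which requires both alphabets to be larger than $m$. An example is a channel that delivers a very long packet very rarely. We do not know whether the factor $m^2$ in the comparison with $V_{n,m}$ can be replaced by $\log m$. For channels with memory, Corollary 1 recovers the leading term but does not determine the additive one. We have not optimized the constants or the computational cost of the scheme.

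The achievability proof uses criterion (2) in an essential way: the losses are fixed in advance, and the regret is averaged over the noise. It gives no guarantee against an adversary who observes the channel outputs. The encoder also needs to know $W$ in order to predistort its messages. Whether the penalty remains additive for an unknown channel is open.

## A Proof of Lemma 1

We use threshold decoding as in [Feinstein, 1954]. Take an input law on at most $m$ points with mutual information at least $C_m/2$, and average it with the uniform law on its support. By concavity, the new law has mutual information $I\ge C_m/4$.

Its information density $\imath$ satisfies $\imath\le\log(2m)$ and $\mathsf E[e^{-\imath}]\le1$. The elementary inequality $s^2\le(2+\max\{s,0\})(s-1+e^{-s})$ gives

$$\mathsf E[\imath^2]\le(2+\log(2m))\,I\le5I\log m.$$

Draw $2M$ codewords of length $N$ with i.i.d. symbols from this law. Say that a codeword *passes* if its total information density with the output exceeds $NI/2$. Averaged over the codebook, the transmitted codeword fails with probability at most $20\log m/(NI)$, by Chebyshev's inequality. Any other given codeword passes with probability at most $e^{-NI/2}$, by Markov's inequality.

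Take $N=\lceil K_0\log m/I\rceil$, with the absolute constant $K_0$ so large that

$$\frac{20\log m}{NI}\le\frac\eta{16},\qquad 4M^2e^{-NI/2}\le\frac\varepsilon4.$$

By Markov's inequality, some codebook has two properties. Its average failure probability is at most $\eta/4$. Its false-pass probabilities, summed over all ordered pairs of codewords, total at most $\varepsilon$.

Keep $M$ codewords whose failure probabilities are at most $\eta/2$. Decode to the unique passing codeword, and declare an erasure if there is no unique one. Since $\varepsilon\le\eta/2$, this code is good. Since $C_m/4\le I\le\log m$, its length is $O(\log m/C_m)$. ■

## B Proof of Proposition 1

**Exponential weights.** The strategy $q^\alpha_{tj}\propto e^{-\alpha L_{t-1,j}}$ has regret at most $(\log m)/\alpha+\alpha n/8$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Put

$$\alpha_*=\sqrt{\frac{8\log m}{n}},\quad \alpha_1=\min\Big\{\alpha_*,\frac1\tau\Big\},\quad \alpha_2=\min\Big\{\alpha_*,\frac1{2m\tau}\Big\},\quad q=\Big(1-\frac1m\Big)q^{\alpha_1}+\frac1m\,q^{\alpha_2}.$$

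Regret is affine in the strategy, so the regret of $q$ is at most

$$\sqrt{(n/2)\log m}+\tau\log m+\tfrac1m\cdot2m\tau\log m.$$

In one round, each weight of $q^\alpha$ changes by a factor in $[e^{-\alpha},e^\alpha]$. This gives (6).

Let $h_{tj}(L)=\exp(-\alpha_2(L_j-\min_iL_i))$. Its logarithm is $2\alpha_2$-Lipschitz in $\|\cdot\|_\infty$. At $L=L_{t-1}$, both $q^{\alpha_1}_t$ and $q^{\alpha_2}_t$ are at most $h_t$, and $q_t^{\alpha_2}\ge h_t/m$. This gives (7).

**The minmax strategy.** Define

$$U_0(L)=-\min_jL_j,\qquad U_k(L)=\min_{p\in\Delta^{m-1}}\max_{\ell\in[0,1]^m}\{\langle p,\ell\rangle+U_{k-1}(L+\ell)\}.$$

Backward induction gives $V_{n,m}=U_n(0)$. Each $U_k$ is nonincreasing in every coordinate and 1-Lipschitz in $\|\cdot\|_\infty$, and $U_{k-1}\le U_k\le U_{k-1}+1$. For $k\ge1$, let $p^*_k(L)$ be a measurable minimizer, which exists by continuity and compactness. For $k\le0$, let $p^*_k$ be uniform.

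We perturb both the initial losses and the horizon, in the manner of [Kalai and Vempala, 2005]. Let $\Xi\in\mathbb R^m$ have density proportional to $\exp(-\|\xi\|_\infty/(m\tau))$, a law of the type used in [Hardt and Talwar, 2010]. Independently, let $\Gamma\in\mathbb Z$ have mass proportional to $\exp(-|\gamma|/(2\tau))$. Put

$$h_t(L)=\mathsf E\big[p^*_{n+\Gamma-t+1}(L+\Xi)\big],\qquad q_t=h_t(L_{t-1}).$$

Shifting the density of $\Xi$ proves (7). Shifting both laws shows that each log-weight changes by at most $1/(m\tau)+1/(2\tau)\le1/\tau$ per round, which is (6).

Given $(\Xi,\Gamma)$, the strategy inside the expectation is minmax for horizon $n'=\max\{n+\Gamma,0\}$ and initial losses $\Xi$. If $n'\ge n$, pad the loss sequence with zeros. If $n'<n$, charge one unit for each of the last $n-n'$ rounds. In both cases the regret is at most $V_{n,m}+2\|\Xi\|_\infty+|\Gamma|$.

Finally, $\mathsf E\|\Xi\|_\infty=m^2\tau$ and $\mathsf E|\Gamma|\le2\tau$, so the regret of $q$ is at most $V_{n,m}+3m^2\tau$. ■

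## C Proof of Lemma 2

Set $L_t=0$ for $t\le0$. In block $b$, with $j=1+(b\bmod m)$, the encoder forms the bit

$$y_b=\Big\lfloor\frac{L_{bB,j}}{mB}\Big\rfloor-\Big\lfloor\frac{L_{(b-m)B,j}}{mB}\Big\rfloor\in\{0,1\}.$$

The bits belonging to one expert telescope. Summing them through block $b$ and multiplying by $mB$ recovers that coordinate of $L_{bB}$ to within $2mB$. Each wrong bit adds at most $mB$ to the error.

**The tree code.** The encoder sends $\sum_{i=0}^by_i\,\omega_{b-i}\in\mathbb F_2^6$ using the good code. We claim that $\omega_0,\omega_1,\dots\in\mathbb F_2^6$ can be chosen with the following property. Whenever two bit strings of equal length first differ at the $d$-th position from the end, their encodings differ in more than $d/2$ of the last $d$ symbols.

Choose the $\omega_i$ independently and uniformly. For each $d$ there are $2^{d-1}$ difference patterns. For each pattern, the $d$ symbol differences are independent and uniform, because the map from $(\omega_0,\dots,\omega_{d-1})$ to these differences is triangular with unit diagonal. At least $d/2$ of them vanish with probability at most $2^d64^{-d/2}=4^{-d}$. Since $\sum_{d\ge1}2^{d-1}4^{-d}<1$, the claim follows.

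**Decoding.** After block $b$, the decision maker chooses the bit string whose encoding is nearest to the decoded symbols in Hamming distance. Erasures and invalid symbols count as mismatches. It computes $\widehat L_b$ from this string.

Let $D_b=d$ if the first wrong bit is the $d$-th from the end, and let $D_b=0$ if there is none. If $D_b=d\ge1$, then at least $d/4$ of the last $d$ codewords were not decoded correctly. These failures are independent, so $\mathbb P(D_b=d)\le2^d\eta^{d/4}=4^{-d}$. ■

## D Proof of Corollary 1

Take $N$, $B$ and $\tau$ for the memoryless channel $\overline W$. We first construct a scheme for $\overline W$ that uses only rounds at least $d$ apart. An arbitrary fixed symbol is sent in the other rounds.

The encoder draws $\phi$ uniformly from $\{0,\dots,3d-1\}$ and sends it in a preamble. Each bit of $\phi$ is repeated in $O(\log(2n))$ codewords, with symbols spaced $d$ rounds apart. Majority decoding then recovers $\phi$ except with probability $1/n$. Including a final gap of $d$ rounds, the preamble lasts $O(dN\log^2(2n))$ rounds. We charge one unit of regret for each of them and start the game afresh.

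Now run Section 2.2.4 with block length $dB$ and the $d\tau$-smooth exponential weights strategy of Proposition 1. Use the residue classes $\phi$, $\phi+d$ and $\phi+2d$ modulo $3d$, and the steering increments $3d(\zeta_{t+1}-\zeta_t)$. The analysis carries over for the following reasons.

- Lemma 2 holds for any block length. The ratio of block length to smoothness parameter is unchanged, so (9)–(12) still hold.
- Each class still has $B/3$ rounds per block, and the increments are at most $3d\cdot128/(d\tau)\le1/(64B)$. So Lemma 4 applies with its original parameter $B$.
- Each round lies in a given class with probability $1/(3d)$.

If $\phi$ is known, it follows that $\mathsf E[p_t]=q_t$ after the first block.

Let $\Lambda\in[0,n]$ be the total loss if $\phi$ is decoded correctly, and let $\Lambda=n$ otherwise. This variable bounds the actual loss. Over $\overline W$,

$$\mathsf E[\Lambda]-\min_jL_{nj}\le\sqrt{(n/2)\log m}+O\big(dN(\log m+\log^2(2n))\big).$$

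Given $\phi$, the variable $\Lambda$ depends on the channel only through a fixed set of at most $n$ rounds that are at least $d$ apart. By stationarity and induction on the number of rounds, the joint law of their states is within $n\beta(d)$ of the product law in total variation. Under the product law, the channel on these rounds is $\overline W$. Returning to the true channel therefore increases $\mathsf E[\Lambda]$ by at most $n^2\beta(d)$. Lemma 1 completes the proof. ■
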